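\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,microtype}
\usepackage[hmargin=27mm,vmargin=25mm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\Mhyb}{M_{\texttt{hyb}}}
\newcommand{\Mbr}{M_{\texttt{brace}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Penalties with a Guaranteed Gap]{Polynomial-Time Penalties with a
Guaranteed Gap\\ for Shortest-Path Interdiction\\ via Braced Walks}
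\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Network interdiction, Most vital arcs, Big-$M$ values,
Integrality gap, Approximation algorithms}
\subjclass[2020]{90C35, 90C10, 68W25}

\begin{abstract}
In shortest-path interdiction, a leader with budget~$b$ deletes arcs of a
directed graph on $n$~vertices in order to lengthen shortest paths. Croella,
Furini, Martin, Schmidt, and Th\"urauf identified the smallest penalties for
which the compact formulation of this problem is exact, and they proposed
polynomial-time substitutes. We ask how much of the strength of the smallest
penalties can be guaranteed in polynomial time. For a single pair, the
smallest penalties have worst-case integrality gap exactly~$b$, whereas the
substitutes have gap $\Omega(n/b)$ even where the smallest penalties have
none. We give a deterministic polynomial-time rule with gap
$O(b^5\log^6n)$. It rests on our main result, a polynomial-time
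$O(b^4\log^6n)$-approximation for shortest-path interdiction in directed
graphs that never exceeds the budget. To our knowledge, no polynomial-time
ratio $n^{1-\Omega(1)}$ was known, even for $b=\log n$. The proof replaces
families of disjoint paths by long walks that carry a shortcut at every
scale. For all pairs, the new rule is within a factor $O(b^4\log^6n)$ of the
best root-independent penalties. For general pair sets, no polynomial-time
rule is within a factor $n^{1/2-\varepsilon}$ of the smallest penalties unless
$\mathrm P=\mathrm{NP}$, even with one root and $b\le n^\varepsilon$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\G=(\V,\A)$ be a directed graph on $n$~vertices whose arcs carry positive
integer lengths~$\ell_a$ and positive integer costs~$c_a$. For
$I\subseteq\A$, write $d^I(s,t)$ for the distance from~$s$ to~$t$ once the
arcs of~$I$ are deleted. Given an integer budget~$b$, the \emph{shortest-path
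interdiction problem} asks for
\[
  \psi(s,t):=\max\Bigl\{d^I(s,t): I\subseteq\A,\ \sum_{a\in I}c_a\le b\Bigr\}.
\]
With unit costs, this is the problem of the $b$ \emph{most vital arcs}. In the
multiple-pairs version, the objective is the sum of the distances over a
set~$\K$ of pairs.

The standard compact formulation \citep{IW02} keeps every interdicted arc in
the graph and adds a penalty to its length. Penalties that make the
formulation exact are called valid. \citet{CFMST26} prove that there is a
componentwise smallest valid vector~$\eta_\K$, which therefore gives the
strongest linear relaxation. They obtain $\eta_\K$ only by enumeration. For
actual computations they propose polynomial-time rules, the best of which use
families of paths that no feasible interdiction destroys entirely. In their
experiments, these rules are close to~$\eta_\K$ and give small gaps.

This raises a question that their paper does not address: \emph{how strong is
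the strongest formulation, and how much of its strength can a polynomial-time
rule guarantee?} The second part is a question about approximation. With any
valid penalties, the relaxation is an upper bound on the optimal value. A rule
with a bounded gap thus yields an approximation of~$\psi(s,t)$. A minimum-cut
argument gives the ratio $n-1$, and we know of no published polynomial-time
algorithm for directed graphs with ratio $n^{1-\Omega(1)}$, even when
$b=\log n$.

The difficulty is that a pair can stay close after every feasible interdiction
although every family of disjoint paths between its ends contains a very long
path. A long path that closely follows a short one is a useful backup, because
the follower needs it only near the deleted arcs. A long path with no such
companion is useless. Minimum-cost flows cannot tell the two apart. We do so
with \emph{braced walks}: walks of unrestricted length in which both halves,
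all four quarters, and so on, have a shortcut that is short and that uses a
limited share of the graph.

\subsection{Contribution and Outline}

The gap of a penalty vector is the value of its linear relaxation divided by
the optimal value. Our results fall into three groups.

\begin{enumerate}
\item[(i)] For a single pair, the worst-case gap of the smallest penalties is
exactly~$b$ (Proposition~\ref{prop:gap-eta}). All rules of \citet{CFMST26} have
gap at least $n/(4(b+1))$ on instances on which the smallest penalties have
gap~$1$ (Proposition~\ref{prop:gap-hyb}).

\item[(ii)] Shortest-path interdiction in directed graphs can be approximated
within $O(b^4\log^6n)$ in polynomial time, without exceeding the budget
(Theorem~\ref{thm:main}). The value is approximated deterministically, and the
interdiction is found by a Las Vegas algorithm. The ratio is polylogarithmic
for polylogarithmic budgets, and it is $n^{1-\Omega(1)}$ for
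$b\le n^{1/4-\varepsilon}$. This is our main result.

\item[(iii)] We obtain a deterministic polynomial-time rule that is valid for
every pair set. It has gap $O(b^5\log^6n)$ for a single pair. For all pairs,
its relaxation is within $O(b^4\log^6n)$ of that of the best root-independent
penalties (Theorem~\ref{thm:rule}). For general pair sets, no comparable
guarantee is possible unless $\mathrm P=\mathrm{NP}$
(Proposition~\ref{prop:hard}).
\end{enumerate}

These are worst-case results. The constants are large, and we make no claim
about computational performance.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:problem}
fixes the notation and states the results that we use.
Sections~\ref{sec:gaps}, \ref{sec:approx}, and~\ref{sec:rule} prove (i), (ii),
and~(iii), respectively. Section~\ref{sec:concl} lists open questions.

\section{Related Literature}\label{sec:lit}

Three lines of work bear on this paper: the choice of penalties, the
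approximability of the most vital arcs, and the graph decompositions and
reweighting methods on which our proof builds.

\subsection{Penalties in Interdiction Models}

The compact formulation is due to \citet{IW02}. For a single pair, its
relaxation is a continuous lengthening problem of the kind studied by
\citet{FH77}. \citet{LS07} compute arc-dependent penalties for multicommodity
flow interdiction. Hardness results for the choice of big-$M$ values are given
by \citet{KLPS20} for bilevel optimization and by \citet{FLA19} for
transmission switching. The work closest to ours is that of \citet{CFMST26},
from which we take the model, the characterization of validity, and the
principle that upper bounds on residual distances yield valid penalties. They
evaluate the strength of their rules by experiment and give no worst-case
bound.

\subsection{Approximating the Most Vital Arcs}

The problem is NP-hard \citep{BKS95} and W[1]-hard in the budget \citep{GT11}.
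It is NP-hard to approximate within any factor below~$2$ \citep{KBB08}, and
within any constant under the Unique Games Conjecture \citep{Lee17}. For
undirected graphs with unit lengths, \citet{BFNNS19} obtain the ratio
$n/2^{c\sqrt{\log n}}$, for any constant~$c$, in time $2^{b^2}n^{O(1)}$.
Algorithms for the length-bounded cut problem \citep{BEH10,CK20} fix the
distance and approximate the cost, so they exceed the budget.

Menger's theorem fails for paths of bounded length \citep{LNP78}, which is why
disjoint paths give poor bounds. In undirected graphs, one can use instead the
fact that deleting $b$~edges increases the diameter by a factor $O(b)$ as long
as the graph stays connected \citep{CG84}. In a directed graph, a single
deletion can increase it by a factor $\Omega(n)$.

\subsection{Random Radii and Reweighting}

Balls with independent memoryless radii are a standard tool for low-diameter
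decompositions \citep{LS93,MPX13}. \citet{HJS25} preserve all short paths of a
directed graph by paying twice for a thin shell around each ball, and we use
the same idea. Their decomposition bounds the diameter of strong components,
which is no restriction on an acyclic graph. Our balls are instead attached to
the time intervals of a walk, and they produce a cut. The outer loop of our
algorithm is the usual reweighting method for hitting sets
\citep{BG95,AHK12}, combined with the round-or-cut principle of
\citet{CFLP00}. What we believe to be new are the braced walks, the
inequalities that they induce, and the rounding in
Proposition~\ref{prop:cut}.

\section{Problem Statement and Formulation}\label{sec:problem}

We follow the notation of \citet{CFMST26}. The graph has no loops or parallel
arcs, $d:=d^\emptyset$, and $c(I):=\sum_{a\in I}c_a$. An interdiction~$I$ is
\emph{feasible} if $c(I)\le b$. An arc is \emph{protected} if $c_a>b$, and
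\emph{interdictable} otherwise. The origins of the pairs in~$\K$ are called
\emph{roots}, and $\mathcal T_w$ is the set of destinations of root~$w$. The
optimal value is
\[
  \psi_\K:=\max_{I\text{ feasible}}\ \sum_{(w,t)\in\K}d^I(w,t).
\]
Except in Section~\ref{sec:approx}, which states its own hypotheses, we assume
the following.

\begin{assumption}\label{ass}
The graph is strongly connected, $b\ge1$, and no feasible interdiction
disconnects a pair of~$\K$.
\end{assumption}

A penalty vector assigns a number $M(a,w)\ge0$ to every arc~$a$ and root~$w$,
with $M(a,w)=0$ on protected arcs. For $x\in[0,1]^\A$, let $d^{M,x}(w,t)$ be
the distance under the lengths $\ell_a+M(a,w)x_a$. The penalties are
\emph{valid} if $d^{M,x}(w,t)=d^I(w,t)$ whenever $(w,t)\in\K$ and $x$ is the
incidence vector of a feasible~$I$. The compact formulation is
\begin{equation}\label{eq:compact}
\begin{aligned}
  \max\quad&\sum_{(w,t)\in\K}\pi_{tw}\\
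  \text{s.t.}\quad&\pi_{vw}-\pi_{uw}\le\ell_a+M(a,w)x_a
     &&\text{for all arcs $a=(u,v)$ and roots $w$},\\
  &\pi_{ww}=0&&\text{for all roots $w$},\\
  &\textstyle\sum_ac_ax_a\le b,\quad\pi\ge0,\quad x\in\{0,1\}^\A.
\end{aligned}
\end{equation}
By shortest-path duality, its linear relaxation has the value
\[
  z(M)=\max\Bigl\{\sum_{(w,t)\in\K}d^{M,x}(w,t):
  x\in[0,1]^\A,\ \sum_ac_ax_a\le b\Bigr\},
\]
which is nondecreasing in~$M$. The \emph{gap} of valid penalties is
$z(M)/\psi_\K\ge1$.

For an interdictable arc $a=(u,v)$, let $\mathcal I(a)$ be the family of
feasible interdictions containing~$a$, and let
$\psi_a:=\max_{I\in\mathcal I(a)}d^I(u,v)$, which may be infinite. We use the
following characterization.

\begin{proposition}[{\citealp[Proposition~8 and Corollary~10]{CFMST26}}]
\label{prop:source}
Penalties are valid if and only if $M(a,w)\ge\eta_\K(a,w)$ for all
interdictable arcs $a=(u,v)$ and all roots~$w$, where
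\begin{equation}\label{eq:eta}
  \eta_\K(a,w):=\max\Bigl\{0,\ \max_{I\in\mathcal I(a),\,t\in\mathcal T_w}
  \bigl(d^I(w,t)-d^I(w,u)-\ell_a-d^I(v,t)\bigr)\Bigr\}.
\end{equation}
If $\K$ consists of all ordered pairs, root-independent penalties~$M(a)$ are
valid if and only if $M(a)\ge\max\{0,\psi_a-\ell_a\}$ for all interdictable
arcs~$a$.
\end{proposition}

The three subtracted terms in~\eqref{eq:eta} sum to at least $d(w,t)$.
Moreover, $d^I(w,t)\le d^I(w,u)+d^I(u,v)+d^I(v,t)$. Hence,
\begin{equation}\label{eq:eta-bounds}
  \eta_\K(a,w)\le\max_{t\in\mathcal T_w}\bigl(\psi(w,t)-d(w,t)\bigr)
  \qquad\text{and}\qquad
  \eta_\K(a,w)\le\max\{0,\psi_a-\ell_a\}.
\end{equation}

The following graph serves as our running example.

\begin{example}[The ladder]\label{ex:ladder}
For positive integers $q$ and~$\Lambda$, the ladder $\mathcal L(q,\Lambda)$ has
vertices $v_0,\dots,v_q$ and $u_1,\dots,u_q$, with $s=v_0$ and $t=v_q$. Stage
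$j\in\{1,\dots,q\}$ consists of the arc $a_j=(v_{j-1},u_j)$ of length~$1$ and
cost~$1$, a protected arc $(u_j,v_j)$ of length~$1$, and a protected
\emph{bypass} $(v_{j-1},v_j)$ of length $2+\Lambda$. A protected arc
$(v_q,v_0)$ of length~$1$ makes the graph strongly connected. The $s$--$t$ path
through all the vertices~$u_j$ is the \emph{spine}. For $\K=\{(s,t)\}$ and
$q\ge b$, we have $\psi(s,t)=2q+b\Lambda$ and $\eta_\K(a_j,s)=\Lambda$.
\end{example}

\section{The Gaps of the Known Penalties}\label{sec:gaps}

Throughout this section, $\K=\{(s,t)\}$.

\subsection{The Smallest Penalties}

We first show that the gap of the strongest formulation depends on the budget
alone.

\begin{proposition}\label{prop:gap-eta}
If $M(a,s)\le U-d(s,t)$ for every arc~$a$, then $z(M)\le bU$. In particular,
$z(\eta_\K)\le b\,\psi(s,t)$. For every~$b$, the factor~$b$ in the last
inequality is best possible.
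\end{proposition}

\begin{proof}
Every feasible point of the relaxation has $\sum_ax_a\le b$. A shortest path
of~$\G$ therefore has penalized length at most $d(s,t)+b(U-d(s,t))\le bU$.
By~\eqref{eq:eta-bounds}, this applies to $\eta_\K$ with $U=\psi(s,t)$.

For tightness, we may assume $b\ge2$. Take the ladder with $q=b^2$ and with
$\Lambda$ a multiple of~$b$. Add to each stage a vertex~$u'_j$, an arc
$a'_j=(v_{j-1},u'_j)$ of length~$1$ and cost $b-1$, and a protected arc
$(u'_j,v_j)$ of length $1+\Lambda/b$. The leader can lengthen a stage by
$\Lambda/b$ at cost~$1$, or by~$\Lambda$ at cost~$b$. Hence,
$\psi(s,t)=2q+\Lambda$. The interdiction $\{a_j,a'_j\}$ shows that
$\eta_\K(a_j,s)\ge\Lambda$. Setting $x_{a_j}=1/b$ for all~$j$ costs~$b$ and
gives every stage length $2+\Lambda/b$. Thus $z(\eta_\K)\ge2q+b\Lambda$, and
the gap tends to~$b$ as $\Lambda\to\infty$.
\end{proof}

\subsection{The Surviving-Path Rules}

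The smallest of the polynomial-time rules of \citet[Sections~5.3
and~5.4]{CFMST26} is their hybrid rule~$\Mhyb$. For an interdictable arc
$a=(u,v)$ with $v\ne s$, the penalty $\Mhyb(a,s)$ is the positive part of the
smallest of the three numbers
\begin{equation}\label{eq:hyb}
\begin{gathered}
  \min\{\mu(a),\sigma(a)\}-\ell_a,\qquad
  \min\{\mu(s,v),\sigma(s,v)\}-d(s,u)-\ell_a,\\
  \min\{\mu(s,t),\sigma(s,t)\}-d(s,u)-\ell_a-d(v,t).
\end{gathered}
\end{equation}
Here $\sigma(s,v)$ is the total length of the $n-1$ longest arcs that neither
enter~$s$ nor leave~$v$, or of all such arcs if there are fewer. The number
$\mu(s,v)$ is the length of the longest path in a decomposition of a
minimum-cost $s$--$v$ flow. This flow has capacity one on the interdictable
arcs, and its value exceeds the cardinality of every feasible interdiction. If
there is no such flow, then $\mu(s,v)=\infty$. The numbers $\sigma(a)$ and
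$\mu(a)$ are defined analogously for $u$ and~$v$ in $\G-a$.

Unlike the gap of $\eta_\K$, the gap of this rule is not bounded by any
function of the budget.

\begin{proposition}\label{prop:gap-hyb}
On the ladder $\mathcal L(q,2q)$ with $q\ge\max\{2,b\}$, the penalties
$\eta_\K$ have gap~$1$, and $\Mhyb$ has gap at least $n/(4(b+1))$.
\end{proposition}

\begin{proof}
Let $\Lambda=2q$. The spine gives $z(\eta_\K)\le2q+b\Lambda=\psi(s,t)$.

Since $a_j$ is the only arc entering~$u_j$, we have
$\mu(a_j)=\mu(s,u_j)=\infty$. Counting bypasses gives
$\sigma(a_j)\ge(q-1)(2+\Lambda)$ and
$\sigma(s,u_j),\sigma(s,t)\ge q(2+\Lambda)$. The $s$--$t$ flow has value at
least two, and in every stage all but at most one unit take the bypass. Its
paths thus have average length at least $2q+q\Lambda/2$, which is a lower bound
on $\mu(s,t)$. It follows that all three numbers in~\eqref{eq:hyb} are at
least $q\Lambda/2$ for $a=a_j$. Setting $x_{a_j}=1/q$ for all~$j$ gives every
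stage length at least $2+\Lambda/2$. Hence, $z(\Mhyb)\ge q(q+2)$, whereas
$\psi(s,t)=2q(b+1)$ and $n=2q+1$.
\end{proof}

\begin{remark}
The fractional path-covering bound of \citet[Appendix~A]{CFMST26} fails on the
same graph when $b\ge2$. The point $x_{a_j}=2/q$ costs~$2$ and puts weight at
least one on every $s$--$t$ path of length at most $q(q+2)$.
\end{remark}

\section{An Approximation Algorithm Based on Braced Walks}\label{sec:approx}

This section proves the main result. We use the parameters
\[
  B:=b+1,\quad h:=\lceil\log_2(4n^3)\rceil,\quad N:=2^h,\quad
  \Gamma:=BhN,\quad D:=50Bh^2,\quad J:=8B^2h^2D,
\]
and we set $\rho:=2DJ=40000\,B^4h^6$.

\begin{theorem}\label{thm:main}
Let $\G$ be a directed graph, let $b\ge0$, and let $s\ne t$ be vertices with
$\psi(s,t)<\infty$. A deterministic polynomial-time algorithm computes a
number~$U$ with
\[
  \psi(s,t)\le U\le\rho\,\psi(s,t).
\]
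A Las Vegas algorithm with polynomial expected running time finds a feasible
interdiction~$I$ with $d^I(s,t)\ge U/\rho$. The degrees of the polynomials do
not depend on~$b$.
\end{theorem}

The algorithm tests a threshold~$r$ by repeatedly subdividing the arcs, giving
more pieces to the arcs that it suspects to be vital. If the subdivided graph
has a braced walk, the walk gives an inequality that improves the next
subdivision (Section~\ref{sec:walks}). If it has none, some feasible
interdiction raises the distance above~$r$ (Section~\ref{sec:round}). If braced
walks keep appearing, the optimal value is at most $DJr$
(Section~\ref{sec:mwu}).

\subsection{Braced Walks}\label{sec:walks}

Until the proof of Theorem~\ref{thm:main}, we assume $b<n$. All parameters are
then polynomial in~$n$, and $N\ge4Bn^2$. We replace every cost larger than~$B$
by~$B$, which does not change the feasible interdictions. We also fix an
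integer $r\ge1$ for which $\A_r:=\{a\in\A:\ell_a\le r\}$ is nonempty.

A \emph{subdivision} is a graph~$\HH$ obtained from $(\V,\A_r)$ by replacing
every arc~$a$ by a path of $p_a\ge1$ arcs, called \emph{pieces}, where
\begin{equation}\label{eq:size}
  \sum_{a\in\A_r}c_ap_a\le\bigl(B-\tfrac14\bigr)N.
\end{equation}
A piece~$e$ of~$a$ has length $\ell_e:=\ell_a/p_a$ and the full cost
$c_e:=c_a$. The graph~$\HH$ has at most $2BN$ vertices.

For $i\in\{1,\dots,h\}$, a \emph{window of level~$i$} is a set of times
$\{j2^i,\dots,(j+1)2^i-1\}$ with $0\le j<N/2^i$. The two halves of a window are
windows or, at level~$1$, singletons. At level~$i$, a piece has the integer
\emph{weight}
\[
  \omega_i(e):=\lfloor\Gamma\ell_e/r\rfloor+N/2^i.
\]
The weights decrease with~$i$ and satisfy
\begin{equation}\label{eq:weights}
  \max\{\Gamma\ell_e/r,\ N/2^i\}\le\omega_i(e)\le2\Gamma.
\end{equation}
For a window~$W$ of level~$i$, we write $\dist_W$ or $\dist_i$ for the distance
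in~$\HH$ under~$\omega_i$.

A \emph{walk with $\theta$ steps} is a sequence $(v_0,\dots,v_\theta)$ of
vertices of~$\HH$ with $v_0=s$ in which every step either traverses a piece or
\emph{waits} at its vertex.

\begin{definition}[Braced walk]
A walk $(v_0,\dots,v_N)$ is \emph{braced} if $v_N=t$ and
\[
  \dist_W(v_{\min W},v_{\max W+1})\le D\Gamma\qquad\text{for every window }W.
\]
For each window we fix a path attaining this distance and call it the
\emph{brace} of~$W$.
\end{definition}

By~\eqref{eq:weights}, a brace of level~$i$ has length at most $Dr$ and at most
$DBh2^i$ pieces. The length of the walk itself is not restricted.

A braced walk can be found, or ruled out, in deterministic polynomial time. Let
$E_0$ be the set of vertex pairs that form a step, including the pairs $(v,v)$.
Let $E_i$ consist of the pairs $(u,v)\in E_{i-1}\circ E_{i-1}$ with
$\dist_i(u,v)\le D\Gamma$, where $\circ$ composes relations from left to right.
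A braced walk exists if and only if $(s,t)\in E_h$, and it is recovered by
backtracking.

\begin{example}
In the ladder $\mathcal L(q,2q)$, let $r=4q$, split every arc~$a_j$ into
$\lfloor bN/q\rfloor$ pieces, and leave the other arcs whole. Consider the walk
that takes one bypass every $\lfloor N/q\rfloor$ steps until it reaches~$t$,
and otherwise waits. If a window of level~$i$ contains $k\ge2$ bypass steps,
then $k\le4q2^i/N$. The corresponding part of the spine has at most $4B2^i$
pieces and weight at most $\Gamma+4BN\le D\Gamma$. Windows with $k\le1$ are
covered by~\eqref{eq:weights}. Hence, the walk is braced, although it is longer
than $qr/2$.
\end{example}

An interdiction that creates a very large distance must hit a braced walk or
many of its braces. The next proposition expresses this as a linear inequality.

\begin{proposition}\label{prop:ineq}
From a braced walk, one can compute in polynomial time numbers $g_a\in[0,1]$,
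$a\in\A_r$, which are multiples of $1/J$, such that
\begin{align}
  \sum_{a\in\A_r}p_ag_a&\le\Bigl(1+\frac1{8B}\Bigr)N,\label{eq:cheap}\\
  \sum_{a\in I\cap\A_r}g_a&\ge1
  \qquad\text{for every $I\subseteq\A$ with $d^I(s,t)>DJr$.}\label{eq:valid}
\end{align}
\end{proposition}

\begin{proof}
Let the \emph{load} of a piece be the number of steps of the walk that traverse
it, plus $1/J$ times the number of braces that contain it. Let $g_a$ be the
minimum of~$1$ and the loads of the pieces of~$a$. The $N/2^i$ braces of
level~$i$ have at most $DBhN$ pieces in total. The total load is therefore at
most $N+DBh^2N/J=(1+1/(8B))N$, which gives~\eqref{eq:cheap}.

Now let $\sum_{a\in I\cap\A_r}g_a<1$. Mark a piece of smallest load in each arc
of $I\cap\A_r$. The marked pieces have total load less than one. Hence, the
walk traverses no marked piece, and at most $J-1$ braces contain one. Start
with the window of level~$h$. As long as the brace of a current window contains
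a marked piece, replace that window by its two halves. After at most $J-1$
replacements, we have a partition of $\{0,\dots,N-1\}$ into at most $J$ windows
and singletons. Concatenate the braces of these windows and the steps
$(v_\tau,v_{\tau+1})$ of the singletons~$\{\tau\}$. The result leads from~$s$
to~$t$, has length at most $JDr$, and contains no marked piece. It traverses
every subdivided arc that it enters in full, so it avoids~$I$. Thus
$d^I(s,t)\le DJr$.
\end{proof}

\subsection{Interdictions from the Absence of Braced Walks}\label{sec:round}

The core of the proof is the following statement.

\begin{proposition}\label{prop:cut}
If a subdivision~$\HH$ has no braced walk, then there is a feasible
interdiction~$I$ with $d^I(s,t)>r$. It can be found in polynomial expected
time.
\end{proposition}

Suppose for a moment that no walk at all reaches~$t$ in $N$~steps. The first
$N$ layers of a breadth-first search then give $N$ disjoint cuts, and
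by~\eqref{eq:size} one of them costs less than~$B$. We run a similar search in
which a walk must stay in one ball for each window. Near the boundary of a
ball, a vertex may have to be visited several times. Random radii make this so
rare that the total cost stays below $BN$.

\subsubsection{The search}
Let $\alpha:=1/(16Bh\Gamma)$. For every window~$W$ and vertex~$u$ of~$\HH$,
draw an independent radius $R(W,u)$ with
\[
  \Pr[R(W,u)=4\Gamma+j]=\alpha(1-\alpha)^j,\qquad j=0,1,2,\dots
\]
Consider a walk $(v_0,\dots,v_\theta)$ with $\theta\le N-1$ and a window~$W$
with $\min W\le\theta$. The \emph{anchor} of~$W$ is $v_{\min W}$, and the
\emph{slack} of~$W$ is the integer
\[
  R(W,v_{\min W})-\dist_W\bigl(v_{\min W},v_{\min\{\theta,\max W\}}\bigr).
\]
The walk is \emph{admissible} if all these slacks are nonnegative. The
$h$~windows that contain~$\theta$ are \emph{open}. The \emph{margin} of the
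walk is the minimum of $2\Gamma$ and the slacks of its open windows.

The \emph{label} $\xi_\theta(v)$ is the largest margin of an admissible walk
with $\theta$~steps that ends in~$v$. It is $-1$ if there is no such walk, and
we set $\xi_{-1}(v):=-1$. Note that $\xi_0(s)=2\Gamma$. A waiting step changes
no existing slack, and every window that it opens has slack at least $4\Gamma$.
Hence, waiting preserves admissibility, and the labels are nondecreasing
in~$\theta$. For $0\le\theta\le N-1$, the \emph{front} at time~$\theta$ is the
set of pieces
\[
  F_\theta:=\{e=(u,v):\xi_\theta(u)>\xi_{\theta-1}(u)\},
\]
i.e., of the pieces whose tail has just received a better label.

\subsubsection{The cost of the fronts}
The first lemma shows that the fronts are almost disjoint.

\begin{lemma}\label{lem:cost}
With probability at least $1/4$, all radii are at most $(D-2)\Gamma$ and
\begin{equation}\label{eq:total}
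  \sum_{\theta=0}^{N-1}c(F_\theta)<BN.
\end{equation}
\end{lemma}

\begin{proof}
Fix a vertex~$v$ and $y\in\{0,\dots,2\Gamma-1\}$. We first show that
\begin{equation}\label{eq:record}
  \Pr[\xi_\theta(v)=y\text{ for some }\theta]\le\alpha h.
\end{equation}
Order the walks that end in~$v$ and have at most $N-1$ steps by their number of
steps, breaking ties independently of the radii. Call such a walk a
\emph{candidate} if it is admissible and has margin at least~$y$. Let $Q^*$ be
the first candidate, if there is one. For a window~$W$ and a vertex~$u$, let
$\mathcal E(W,u)$ be the event that $Q^*$ exists and has $W$ as an open window
with anchor~$u$. At most $h$ of these events occur together.

Fix all radii except $R(W,u)$. We claim that if $\mathcal E(W,u)$ occurs, then
it still occurs after $R(W,u)$ is increased. Indeed, the old first
candidate~$Q^*$ remains a candidate. Suppose that the new first candidate is a
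different walk~$Q$. Then $Q$ precedes $Q^*$ and was not a candidate before, so
one of its slacks depends on $R(W,u)$. This means that $Q$ has at least
$\min W$ steps and that its anchor for~$W$ is~$u$. On the other hand, $Q$ has
no more steps than~$Q^*$, and hence at most $\max W$ steps. Thus $W$ is open
for~$Q$, which proves the claim.

Consequently, given the other radii, $\mathcal E(W,u)$ is either impossible or
of the form $\{R(W,u)\ge j_0\}$ with $j_0\ge4\Gamma$. On this event, the slack
of~$W$ in~$Q^*$ is $R(W,u)-\dist_W(u,v)$ and is at least~$y$. It can therefore
equal~$y$ only if $R(W,u)=j_0$. Since
$\Pr[R(W,u)=j_0]=\alpha\Pr[R(W,u)\ge j_0]$, averaging over the other radii
gives
\[
  \Pr[\mathcal E(W,u)\text{ and $W$ has slack $y$ in $Q^*$}]
  \le\alpha\Pr[\mathcal E(W,u)].
\]
If $\xi_\theta(v)=y$, then $Q^*$ exists and has at most $\theta$~steps. Since
the labels are nondecreasing, its margin is exactly~$y$. As $y<2\Gamma$, one of
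its open windows has slack~$y$. Summing the last inequality over $W$ and~$u$
proves~\eqref{eq:record}.

Let $Z_v$ be the number of values in $\{0,\dots,2\Gamma-1\}$ taken by the label
of~$v$. By~\eqref{eq:record}, $\mathbb E[Z_v]\le2\Gamma\alpha h=1/(8B)$. The
label of~$v$ increases at most $1+Z_v$ times. With $\delta^+(v)$ denoting the
pieces that leave~$v$, Inequality~\eqref{eq:size} gives
\[
  \sum_\theta c(F_\theta)\le\bigl(B-\tfrac14\bigr)N+Y,
  \qquad Y:=\sum_vZ_v\,c(\delta^+(v)),\qquad\mathbb E[Y]\le N/8.
\]
By Markov's inequality, \eqref{eq:total} fails with probability at most $1/2$.

Finally, $(D-2)\Gamma\ge4\Gamma+3h/\alpha$. A given radius exceeds this value
with probability at most $e^{-3h}\le N^{-4}$. There are at most $2BN^2\le N^3$
radii, so some radius is too large with probability at most $1/N\le1/4$.
\end{proof}

\subsubsection{A front that cuts all short paths}
A cheap front alone does not suffice, because a short path could escape through
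pieces of earlier fronts. We therefore choose a time at which the nearby fronts
are cheap at every scale.

\begin{lemma}\label{lem:cut}
Assume~\eqref{eq:total}. Let $W_h:=\{0,\dots,N-1\}$ and, for $i=h,\dots,1$, let
$W_{i-1}$ be a half of~$W_i$ that minimizes $\sum_{\tau\in W_{i-1}}c(F_\tau)$.
Write $W_0=\{\theta\}$. Then $c(F_\theta)\le b$. Moreover, if some $s$--$t$
path of~$\HH$ of length at most~$r$ avoids $F_\theta$, then
$\xi_\theta(t)\ge0$.
\end{lemma}

\begin{proof}
By construction,
\begin{equation}\label{eq:light}
  \sum_{\tau\in W_i}c(F_\tau)<B2^i,\qquad i=0,\dots,h.
\end{equation}
Since the costs are integers, the case $i=0$ gives $c(F_\theta)\le b$.

For a piece~$e$ that belongs to some front, let $i(e)$ be the smallest level
$i\ge1$ such that $e\in F_\tau$ for some $\tau\in W_i$, and set
$\lambda(e):=\omega_{i(e)}(e)$. For the other pieces, set $\lambda(e):=0$.
By~\eqref{eq:light}, fewer than $B2^i$ pieces have $i(e)=i$. Every simple
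path~$P$ of length at most~$r$ therefore satisfies
\begin{equation}\label{eq:loss}
  \sum_{e\in P}\lambda(e)\le\Gamma+\sum_{i=1}^hB2^i\cdot\frac N{2^i}=2\Gamma.
\end{equation}
We show that every piece $e=(u,v)\notin F_\theta$ satisfies
\begin{equation}\label{eq:step}
  \xi_\theta(u)\ge\lambda(e)\quad\Longrightarrow\quad
  \xi_\theta(v)\ge\xi_\theta(u)-\lambda(e).
\end{equation}
Since $\xi_\theta(s)=2\Gamma$, the lemma then follows from~\eqref{eq:loss} by
induction along the path.

Assume $\xi_\theta(u)\ge\lambda(e)\ge0$, and let $\tau$ be the first time with
$\xi_\tau(u)=\xi_\theta(u)$. Then $e\in F_\tau$, and hence $\tau<\theta$. Take
an admissible walk to~$u$ with $\tau$~steps and margin $\xi_\theta(u)$. Let it
wait until time $\theta-1$ and then traverse~$e$. The windows that end
before~$\theta$ have nonnegative slack, because waiting preserves
admissibility. The open windows are $W_1,\dots,W_h$, and there are two cases.
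\begin{itemize}
\item If $\min W_i>\tau$, the anchor of~$W_i$ is $u$ or~$v$.
By~\eqref{eq:weights}, its slack is at least $4\Gamma-\omega_i(e)\ge2\Gamma$.
\item If $\min W_i\le\tau$, then $\tau\in W_i$, so that $i\ge i(e)$. The window
was open at time~$\tau$, with slack at least $\xi_\theta(u)$. By the triangle
inequality, the last step reduces this slack by at most
$\omega_i(e)\le\lambda(e)$.
\end{itemize}
The new walk is thus admissible and has margin at least
$\xi_\theta(u)-\lambda(e)$, which proves~\eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
Choose radii with the two properties of Lemma~\ref{lem:cost}. Suppose that an
admissible walk ends in~$t$, and extend it to $N$~steps by waiting. Its first
$N-1$ steps form an admissible walk, so every window satisfies
$\dist_W(v_{\min W},v_{\max W})\le(D-2)\Gamma$. One more step adds at most
$2\Gamma$. The walk is therefore braced, a contradiction. Hence,
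$\xi_\theta(t)=-1$ for all~$\theta$.

By Lemma~\ref{lem:cut}, some front $F_\theta$ costs at most~$b$ and meets all
$s$--$t$ paths of~$\HH$ of length at most~$r$. Let $I$ consist of the arcs that
have a piece in~$F_\theta$. Then $c(I)\le b$. Every path of~$\G$ of length at
most~$r$ uses only arcs of~$\A_r$, so $d^I(s,t)>r$.

It remains to compute the labels in polynomial time for given radii. For a
singleton~$W$, let $S_W$ be the identity relation. For a window~$W$ with first
half~$W'$ and second half~$W''$, let
\[
  S_W:=\{(u,v)\in S_{W'}\circ E_0\circ S_{W''}:\dist_W(u,v)\le R(W,u)\}.
\]
By induction, $(u,v)\in S_W$ if and only if one can move from~$u$ at time
$\min W$ to~$v$ at time $\max W$ so that all windows contained in~$W$ have
nonnegative slack. To decide whether $\xi_\theta(v)\ge y$, where
$0\le y\le2\Gamma$, let $W_i$ be the window of level~$i$ that
contains~$\theta$, and let $W_0=\{\theta\}$. We compute the set~$X_i$ of
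possible anchors of~$W_i$, starting from $X_0:=\{v\}$. A vertex~$u$ belongs
to~$X_i$ if $R(W_i,u)-\dist_i(u,v)\ge y$ and one of the following holds:
\begin{itemize}
\item $W_{i-1}$ is the first half of~$W_i$, and $u\in X_{i-1}$;
\item $W_{i-1}$ is the second half, and
$(u,u')\in S_{W_i\setminus W_{i-1}}\circ E_0$ for some $u'\in X_{i-1}$.
\end{itemize}
Every window that ends before~$\theta$ lies in one of the sets
$W_i\setminus W_{i-1}$ of the second case. Hence, $\xi_\theta(v)\ge y$ if and
only if $s\in X_h$.

The radii can be sampled in polynomial expected time, since $1/\alpha$ is
polynomial. We resample until the two properties of Lemma~\ref{lem:cost} hold,
which takes at most four trials in expectation.
\end{proof}

\subsection{Choosing the Subdivision}\label{sec:mwu}

The subdivisions are generated by multiplicative updates with the coefficients
of Proposition~\ref{prop:ineq}.

\begin{proposition}\label{prop:mwu}
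A deterministic polynomial-time algorithm either finds a subdivision without a
braced walk or correctly reports that $\psi(s,t)\le DJr$.
\end{proposition}

\begin{proof}
We maintain numbers $\beta_a$, $a\in\A_r$, which are initially~$1$. Let
$\Phi:=\sum_ac_a\beta_a$ and $\gamma:=1/(4B)$. In each round, set
\[
  p_a:=\bigl\lceil(b+\tfrac12)N\beta_a/\Phi\bigr\rceil.
\]
Then $\sum_ac_ap_a\le(b+\frac12)N+Bn^2\le(B-\frac14)N$, so these numbers define
a subdivision. If it has no braced walk, we return it. Otherwise, we take $g$
from Proposition~\ref{prop:ineq} and multiply every $\beta_a$ by
$1+\gamma g_a/c_a$. After $16B^3h$ updates, we report $\psi(s,t)\le DJr$. Each
factor has a denominator dividing $4BJc_a$, so the running time is polynomial.

Suppose that the report is wrong, and let $I$ be feasible with $d^I(s,t)>DJr$.
Consider
\[
  \Delta:=b\ln\Phi-\sum_{a\in I\cap\A_r}c_a\ln\beta_a.
\]
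Since $1\le\beta_a\le\Phi$ and $c(I)\le b$, we always have $\Delta\ge0$.
Initially, $\Delta\le b\ln N<Bh$. An update increases $\Phi$ by
$\gamma\sum_a\beta_ag_a$, and $\beta_a\le p_a\Phi/((b+\frac12)N)$.
By~\eqref{eq:cheap}, the term $b\ln\Phi$ thus grows by at most
\[
  \gamma\,\frac b{b+\frac12}\Bigl(1+\frac1{8B}\Bigr)
  \le\gamma\Bigl(1-\frac1{2B}\Bigr)\Bigl(1+\frac1{8B}\Bigr)
  \le\gamma\Bigl(1-\frac3{8B}\Bigr).
\]
By concavity of the logarithm and~\eqref{eq:valid}, the subtracted sum grows by
\[
  \sum_{a\in I\cap\A_r}c_a\ln\Bigl(1+\gamma\frac{g_a}{c_a}\Bigr)
  \ge\ln(1+\gamma)\sum_{a\in I\cap\A_r}g_a
  \ge\gamma\Bigl(1-\frac1{8B}\Bigr).
\]
Every update therefore reduces $\Delta$ by at least $\gamma/(4B)=1/(16B^2)$.
After $16B^3h$ updates we have $\Delta<0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r_0$ be the smallest arc length such that no feasible interdiction
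separates $s$ from~$t$ in $(\V,\A_{r_0})$. Minimum-cut computations give $r_0$,
together with a feasible set~$I_0$ that meets every $s$--$t$ path whose arcs
are all shorter than~$r_0$. Thus
\[
  r_0\le d^{I_0}(s,t)\le\psi(s,t)\le(n-1)r_0.
\]
If $b\ge n$, then $\rho\ge n$, and we return $U:=(n-1)r_0$ and~$I_0$.

Otherwise, apply Proposition~\ref{prop:mwu} for $r=r_0,2r_0,4r_0,\dots$ until
it reports $\psi(s,t)\le DJr$, and return $U:=DJr$. By
Proposition~\ref{prop:cut}, the other outcome implies $\psi(s,t)>r$. There are
therefore $O(\log n)$ calls, and the last threshold satisfies
$U/\rho=r/2\le\psi(s,t)$. No randomness has been used so far. If $r=r_0$, the
required interdiction is~$I_0$. Otherwise, it is obtained by applying
Proposition~\ref{prop:cut} to the subdivision found for $r/2$.
\end{proof}

\section{Polynomial-Time Penalties with a Guarantee}\label{sec:rule}

\subsection{The Braced-Walk Rule}

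For $(w,t)\in\K$, let $U(w,t)$ be the bound on $\psi(w,t)$ given by
Theorem~\ref{thm:main}. For an interdictable arc $a=(u,v)$, the number $\psi_a$
is the optimal value for the pair $(u,v)$ in $\G-a$ with budget $b-c_a$. Let
$U_a$ be the corresponding bound, with $U_a:=\infty$ if a minimum cut shows
that $\psi_a=\infty$. Since $\rho$ increases with the budget,
$\psi_a\le U_a\le\rho\psi_a$. We define
\[
  \Mbr(a,w):=\max\Bigl\{0,\ \min\Bigl\{U_a-\ell_a,\
  \max_{t\in\mathcal T_w}\bigl(U(w,t)-d(w,t)\bigr)\Bigr\}\Bigr\}.
\]
This rule has a guarantee both for a single pair and for all pairs.

\begin{theorem}\label{thm:rule}
For every pair set, the penalties $\Mbr$ are valid and computable in
deterministic polynomial time. With $\rho=O(b^4\log^6n)$ as above, the
following holds.
\begin{enumerate}
\item[(a)] For a single pair, $z(\Mbr)\le b\rho\,\psi_\K\le b\rho\,z(\eta_\K)$.
\item[(b)] For all pairs, $z(\Mbr)\le\rho\,z(M)$ for all valid
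root-independent penalties~$M$.
\end{enumerate}
The same is true for the componentwise minimum of $\Mbr$ and any other valid
polynomial-time rule.
\end{theorem}

\begin{proof}
Validity follows from~\eqref{eq:eta-bounds} and Proposition~\ref{prop:source}.
Part~(a) follows from Proposition~\ref{prop:gap-eta} with
$U=U(s,t)\le\rho\,\psi(s,t)$. For Part~(b), Proposition~\ref{prop:source} gives
\[
  \ell_a+\Mbr(a,w)\le\max\{\ell_a,U_a\}\le\rho\max\{\ell_a,\psi_a\}
  \le\rho\,(\ell_a+M(a))
\]
for every interdictable arc. The inequality
$\ell_a+\Mbr(a,w)x_a\le\rho(\ell_a+M(a)x_a)$ thus holds for $x_a=1$ and
$x_a=0$, and hence on $[0,1]$. It is trivial for protected arcs. Summing it
along paths proves~(b). Finally, a minimum of valid penalties is valid by
Proposition~\ref{prop:source}, and $z$ is nondecreasing.
\end{proof}

\subsection{A Barrier for General Pair Sets}

In Formulation~\eqref{eq:compact}, all destinations of a root share their
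penalties. A few distant destinations can therefore decide how strong the
relaxation is for many nearby ones. This rules out an extension of
Theorem~\ref{thm:rule} to arbitrary pair sets.

\begin{proposition}\label{prop:hard}
Let $0<\varepsilon<1/2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time
algorithm computes valid penalties with
$z(M)\le n^{1/2-\varepsilon}z(\eta_\K)$ on all instances with one root and
$b\le n^\varepsilon$.
\end{proposition}

\begin{proof}
Given a strongly connected graph~$\G_0$ on $n_0$~vertices, a pair $(s,t_0)$, a
budget~$b_0$, and an integer $L\ge2$, it is NP-hard to decide whether the
optimal value~$\psi_0$ is at least~$L$, even if all numbers are polynomial
in~$n_0$; see \citet{KBB08} and \citet[Remark~4]{CFMST26}.

Let $b:=b_0+1$. Choose a polynomially bounded integer $q\ge n_0$ with
$q^{2\varepsilon}>(b+4)\sqrt{5L}$, and set $\Lambda:=2q$, $S:=4q^2$, and
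$Z:=Lq^2$. Multiply the lengths of~$\G_0$ by~$S$, and attach the ladder
$\mathcal L(q,\Lambda)$ by identifying $v_0$ with~$s$. The only root is~$s$.
Its destinations are the following new vertices, attached by protected arcs.
\begin{itemize}
\item There are $Z$ \emph{near} destinations, each entered by an arc of
length~$1$ from~$v_q$.
\item There are $q$ \emph{far} destinations $t_1,\dots,t_q$. The vertex~$t_j$
is entered from~$t_0$ with length~$1$, from~$u_j$ with length $(L-1)S$, and
from~$s$ with length~$LS$.
\end{itemize}
Every destination also has a protected arc of length~$1$ to~$s$.
Assumption~\ref{ass} holds, and $q^2\le n\le5Lq^2$. The choice of~$q$ gives
$b\le n^\varepsilon$ and $n^{1/2-\varepsilon}<q/(b+4)$.

Suppose that $\psi_0\ge L$, and let $I$ consist of~$a_j$ and an optimal
interdiction of~$\G_0$. Then $d^I(s,t_j)=LS$, and~\eqref{eq:eta} gives
$\eta_\K(a_j,s)\ge S-2q\ge q\Lambda$. With $x_{a_j}=1/q$ for all~$j$, every
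near destination is at penalized distance at least $q\Lambda$. Hence, all valid
penalties satisfy $z(M)\ge qZ\Lambda$.

Suppose that $\psi_0\le L-1$. An interdiction $I\in\mathcal I(a_j)$ spends at
most~$b_0$ in~$\G_0$, so every far destination~$t$ has $d^I(s,t)\le(L-1)S+1$. A
$u_j$--$t$ path either passes through~$s$ or ends with an arc of length
$(L-1)S$. The term of~$t$ in~\eqref{eq:eta} is therefore nonpositive. The term
of a near destination is~$\Lambda$, so $\eta_\K(a_j,s)=\Lambda$. Using the arcs
$(s,t_j)$ for the far destinations and the spine for the near ones, we obtain
\[
  z(\eta_\K)\le qLS+Z(2q+1+b\Lambda)\le(b+4)Z\Lambda.
\]
The assumed algorithm would then return penalties with $z(M)<qZ\Lambda$.
Solving the linear relaxation would thus distinguish the two cases.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

For a single pair, the strongest compact formulation has worst-case gap~$b$,
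and penalties computed in polynomial time achieve a gap that is polynomial in
$b$ and $\log n$. The surviving-path rules have no such guarantee. The
improvement comes from certificates that allow long walks, provided that they
have shortcuts at every scale. The same certificates give an
$O(b^4\log^6n)$-approximation for the most vital arcs of a directed graph.

Several questions remain open. We do not know whether the factor $\log^6n$ can
be removed, or whether a polynomial-time rule can attain gap $O(b)$. For
$b\ge n^{1/4}$, Theorem~\ref{thm:main} does not improve on the ratio $n-1$. For
all pairs, Theorem~\ref{thm:rule} competes only with root-independent
penalties, and Proposition~\ref{prop:hard} does not apply. Whether one can
compete with the smallest root-dependent penalties in this case is open.

\end{document}
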